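# Maximal regularity of nonexpansive mappings on Euclidean space and hybrid implicit steepest-descent methods for triple hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for hybrid steepest-descent methods often assume that the iterates move slowly compared with the terms that perturb them. Motivated by this, we characterize the nonexpansive mappings of $\mathbf R^n$ for which perturbations control residuals linearly. Let $T$ be such a nonexpansive mapping with a fixed point, and let $p\in[1,\infty]$. The residuals $\|x_k-Tx_k\|$ of all sequences starting at a fixed point are bounded in $\ell^p$ by a constant times the errors $\|x_{k+1}-Tx_k\|$ if and only if $\|x-T^sx\|\le K\|x-T^tx\|$ for some $K$, all $x$ and all $s\le t$. This condition is also equivalent to a last-iterate bound by the maximal function of the errors, and to the existence of a Lipschitz Caristi function. No error bound is assumed, and the constants depend only on $n$ and $K$. The condition holds for every mapping built from projections, proximal mappings and averaged convex gradient steps by finitely many compositions, convex combinations and implicit Mann steps. For these mappings the case $p=2$ holds in every Hilbert space. As an application, we treat triple hierarchical variational inequalities in $\mathbf R^n$ whose upper operator is inverse-strongly monotone and angle-bounded. A hybrid steepest-descent method converges for them with relative inner tolerances that vanish arbitrarily slowly, and with no hypothesis on the iterates.

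**Keywords:** Nonexpansive mapping, maximal regularity, hybrid steepest-descent method, implicit Mann step, triple hierarchical variational inequality, Caristi function.

**2020 MSC:** 47H09, 47J20, 47J26, 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$, and $\mathrm{Fix}(T)$ is the fixed point set of a mapping $T$. For $A:H\to H$ we write
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{ for all } y\in C\}.$$
Yamada's hybrid steepest-descent method [24] solves strongly monotone variational inequalities over the fixed point set of a nonexpansive mapping. Iiduka [14] added a further level, and Ceng, Liou, Wen and Lo considered the following version.

**Problem 1.1** ([11, Problem 3.1]). Let $T_1,\dots,T_N$ be nonexpansive, $B$ monotone and Lipschitz, and $A$ $\beta$-inverse-strongly monotone. Put $S=\mathrm{VI}(\bigcap_i\mathrm{Fix}(T_i),B)$ and assume that $\Omega=\mathrm{VI}(S,A)$ is nonempty. Find a point of $\Omega$.

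Their method combines the inner loop of Anh, Kim and Muu [1] with an implicit Mann step of the kind introduced in [23].

**Algorithm 1.2** ([11, Algorithm 3.2], in outline).

Step 1. Obtain $z_k$ from $x_k$ by an implicit Mann step, a steepest-descent step with weight proportional to $\alpha_k$, and an extragradient step.

Step 2. Run an inner loop until $\|h_k-P_S(z_k-\lambda Az_k)\|\le\bar\epsilon_k$, where $\sum_k\bar\epsilon_k<\infty$.

Step 3. Put $x_{k+1}=\alpha_ku+\beta_kx_k+\gamma_kh_k$.

Strong convergence is asserted in [11, Theorem 3.11] under the hypothesis
$$\|x_{k+1}-x_k\|+\bar\epsilon_k=o(\alpha_k).\tag{1.1}$$
Similar hypotheses on the generated sequence appear in [14, 25].

The standard estimates are too weak to verify (1.1). Given a nonexpansive $T:H\to H$ and an arbitrary sequence $\{x_k\}$, define its *residuals* and *errors* by
$$\rho_k=\|x_k-Tx_k\|,\qquad e_k=\|x_{k+1}-Tx_k\|.$$
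The errors collect the steepest-descent terms, the anchor terms and the inexactness of inner loops. If $T$ is firmly nonexpansive, $z\in\mathrm{Fix}(T)$ and $\{x_k\}$ is bounded, the Fejér inequality gives
$$\sum_{k<m}\rho_k^2\le\|x_0-z\|^2+M\sum_{k<m}e_k$$
for some $M$. Errors of size $\alpha$ thus yield only residuals of size $\sqrt\alpha$ on average, and this order is attained (Remark 3.9). We ask when the square root can be removed.

**Problem 1.3.** Say that $T$ has *maximal $\ell^p$-regularity with constant $C$* if
$$\|(\rho_1,\dots,\rho_m)\|_p\le C\,\|(e_0,\dots,e_{m-1})\|_p$$
for all $m\ge1$, $x_0\in\mathrm{Fix}(T)$ and $x_1,\dots,x_m\in H$. Which nonexpansive mappings have this property?

For linear mappings the answer is the discrete form of a theorem of de Simon [13].

**Theorem 1.4** ([6]). *For $1<p<\infty$, a power-bounded linear operator $T$ on a Hilbert space has maximal $\ell^p$-regularity if and only if $\sup_kk\|T^k(I-T)\|<\infty$.*

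Products of linear orthogonal projections satisfy this condition [2]. The endpoints $p=1,\infty$ generally fail in infinite dimension [15].

The nonlinear results that we know are more limited.

- Subgradient flows satisfy an $L^2$ estimate, obtained by differentiating the potential [8]. That argument is unavailable for three or more cyclic projections, whose cycles have no variational characterization [3].
- Monotone evolutions in $\mathbf R^n$ with integrable forcing have integrable velocity on bounded time intervals [5], with bounds that depend on the operator.
- Inexact averaged iterations have residuals $O(k^{-1/2})$ under weighted summability of the errors [17]. Approximate solutions under bounded errors are studied in [16], and fixed relative tolerances are handled in [20] by adding a correction step.
- Exact proximal-gradient sequences in $\mathbf R^n$ have length at most a dimensional constant times the initial distance to the solution set [7]. This rests on the theory of self-contracted curves [12, 18], and it is the error-free case of an $\ell^1$ estimate.

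In this paper we solve Problem 1.3 for all nonexpansive mappings of $\mathbf R^n$ with a fixed point and all $p\in[1,\infty]$ (Theorem 3.5). The answer does not depend on $p$ and involves only exact orbits: there must be a $K\ge1$ such that
$$\|x-T^sx\|\le K\|x-T^tx\|\qquad\text{for all }x\text{ and all }1\le s\le t.\tag{1.2}$$
Under this condition every sequence also satisfies the last-iterate estimate
$$\|x_m-Tx_m\|\le C(n,K)\Big(\frac{\mathrm{dist}(x_0,\mathrm{Fix}(T))}{m+1}+\max_{0\le l<m}\frac{e_l+\dots+e_{m-1}}{m-l}\Big).$$

Theorem 3.6 verifies (1.2) for a class that contains projections, proximal mappings and averaged convex gradient steps, and is closed under composition, convex combination and implicit Mann steps. For members of this class with a fixed point, it also gives maximal $\ell^2$-regularity in every Hilbert space.

Section 4 treats a streamlined form of Algorithm 1.2 in $\mathbf R^n$, with $A$ angle-bounded and $\lambda<2\beta$. It converges under nonsummable relative tolerances. For weights proportional to $(k+1)^{-q}$ with $0<q<1$, the displacement estimate in (1.1) becomes a conclusion.

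The proofs borrow several ideas. Integrating support functions to bound a length is due to Manselli and Pucci [18], and induction on the dimension is used for self-contracted curves in [21]. The function in Lemma 3.2 is a supremum over chains, as in Rockafellar [19]. Lemma 3.4 uses F. Riesz's rising sun argument.

## 2. Preliminaries

For a nonexpansive $T:H\to H$ put $R=I-T$ and $d(x)=\mathrm{dist}(x,\mathrm{Fix}(T))$. For a sequence $\{x_k\}$ put
$$E(l,m)=\sum_{l\le k<m}e_k,\qquad e_m^*=\max_{0\le l<m}\frac{E(l,m)}{m-l},\qquad e_0^*=0.$$
Nonexpansiveness and induction give, for $l\le m$ and $y\in H$,
$$\|x_m-T^{m-l}x_l\|\le E(l,m),\qquad \rho_{k+1}\le\rho_k+2e_k,\tag{2.1}$$
$$\|x_m-y\|\le\|x_l-y\|+(m-l)\|Ry\|+E(l,m).\tag{2.2}$$
If (1.2) holds, we say that $T$ has *bounded turning* with constant $K$.

For $\xi\in(0,1)$, the *implicit Mann step* of $T$ sends $x$ to the unique $u$ with $u=\xi x+(1-\xi)Tu$. It equals $(I+\frac{1-\xi}{\xi}R)^{-1}$.

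For triples $\mathbf x,\mathbf v\in H^3$ define
$$\omega(\mathbf x,\mathbf v)=\langle v_1,x_2-x_3\rangle+\langle v_2,x_3-x_1\rangle+\langle v_3,x_1-x_2\rangle.$$
This form is bilinear, satisfies $\omega(\mathbf x,\mathbf x)=0$, and can be written as
$$\omega(\mathbf x,\mathbf v)=\langle v_1-v_3,x_2-x_3\rangle-\langle v_2-v_3,x_1-x_3\rangle.\tag{2.3}$$
Mappings act on triples coordinatewise. The next definition is a symmetric variant of the notion studied in [4, 9].

**Definition 2.1.** A monotone, possibly set-valued, operator $M$ is *$b$-angle-bounded* if
$$|\omega(\mathbf x,\mathbf v)|\le b\sum_{i<j}\langle v_i-v_j,x_i-x_j\rangle\qquad\text{whenever }v_i\in Mx_i.$$

Subdifferentials of convex functions are $1$-angle-bounded, because for $b=1$ the inequality is cyclic monotonicity for the two orientations of a triangle. By (2.3), an $\eta$-strongly monotone $\kappa$-Lipschitz operator is $(\kappa/\eta)$-angle-bounded.

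**Definition 2.2.** Put $\Delta_T(x,y)=\|x-y\|^2-\|Tx-Ty\|^2$. For $a\ge1$, a mapping $T:H\to H$ is *$a$-sectorial* if, for all $x,y\in H$ and $\mathbf x\in H^3$,
$$\|Rx-Ry\|^2\le a\,\Delta_T(x,y),\qquad|\omega(\mathbf x,R\mathbf x)|\le a\sum_{i<j}\Delta_T(x_i,x_j).\tag{2.4}$$

Sectorial mappings are nonexpansive by the first inequality.

**Lemma 2.3.**

(i) *If $M$ is maximal monotone and $b$-angle-bounded, then $(I+\gamma M)^{-1}$ is $\max\{1,b/2\}$-sectorial for every $\gamma>0$. In particular, projections and proximal mappings are $1$-sectorial.*

(ii) *If $A:H\to H$ is $\beta$-inverse-strongly monotone and $b$-angle-bounded, and $0<\lambda<2\beta$, then $I-\lambda A$ is sectorial with constant $\max\{2,b\}/(2-\lambda/\beta)$.*

(iii) *Convex combinations and implicit Mann steps of $a$-sectorial mappings are $a$-sectorial. The composition of two $a$-sectorial mappings is $2a$-sectorial.*

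*Proof.* (i) Write $x_i=u_i+\gamma v_i$ with $v_i\in Mu_i$. Then $Rx_i=\gamma v_i$ and $\omega(\mathbf x,R\mathbf x)=\gamma\,\omega(\mathbf u,\mathbf v)$. The claim follows from
$$\Delta_T(x_i,x_j)=2\gamma\langle v_i-v_j,u_i-u_j\rangle+\gamma^2\|v_i-v_j\|^2.$$

(ii) Put $\mu=\lambda\langle Ax-Ay,x-y\rangle$. Then $\Delta_T(x,y)\ge(2-\lambda/\beta)\mu$ and $\|Rx-Ry\|^2\le2\mu$. Both parts of (2.4) follow.

(iii) If $T=\sum_iw_iT_i$ is a convex combination, then $\Delta_T\ge\sum_iw_i\Delta_{T_i}$. Convexity of $\|\cdot\|^2$ and bilinearity of $\omega$ now give (2.4).

If $T$ is $a$-sectorial, then $R$ is $2a$-angle-bounded, since $\Delta_T(x,y)\le2\langle Rx-Ry,x-y\rangle$. So (i) covers implicit Mann steps.

Finally, let $T=T_2T_1$ and put $\mathbf y=T_1\mathbf x$, $\mathbf u=\mathbf x-\mathbf y$, $\mathbf v=\mathbf y-T_2\mathbf y$. Then $R\mathbf x=\mathbf u+\mathbf v$ and
$$\Delta_T(x_i,x_j)=\Delta_{T_1}(x_i,x_j)+\Delta_{T_2}(y_i,y_j)\ge a^{-1}\big(\|u_i-u_j\|^2+\|v_i-v_j\|^2\big).\tag{2.5}$$
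This gives the first part of (2.4) with constant $2a$. For the second, write
$$\omega(\mathbf x,R\mathbf x)=\omega(\mathbf x,\mathbf u)+\omega(\mathbf y,\mathbf v)+\omega(\mathbf u,\mathbf v).$$
The first two terms together have modulus at most $a\sum_{i<j}\Delta_T(x_i,x_j)$. By (2.3) and (2.5), the third is bounded by half of this quantity. $\square$

We next prove a geometric lemma, stated in a form that allows induction on the dimension.

**Lemma 2.4.** *For every integer $n\ge0$ and $c\in(0,1]$ there is $\varepsilon=\varepsilon(n,c)\in(0,c/2]$ with the following property. Let $m\ge1$, $x_0,\dots,x_m\in\mathbf R^n$ and $t_0<\dots<t_m$, with $w_k:=t_{k+1}-t_k\ge\|x_{k+1}-x_k\|$. For $0\le k<m$, let $\|\nu_k\|\le1$ and put $\ell_k(y)=\langle\nu_k,y-x_k\rangle+cw_k$. If*
$$\ell_k(x_j)\le\varepsilon(t_j-t_k)\qquad(0\le k<j\le m),\tag{2.6}$$
*then $\ell_k(x_i)>\varepsilon(t_m-t_0)$ for some $i,k\in\{0,\dots,m-1\}$.*

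*Proof.* For $n=0$ take $\varepsilon=c/2$; then (2.6) cannot hold. Let $n\ge1$, put $\gamma=\varepsilon(n-1,c)/2\le c/4$, and let $0<\varepsilon\le\gamma/6$. Normalize so that $t_0=0$ and $t_m=1$. Suppose that (2.6) holds and that
$$\ell_k(x_i)\le\varepsilon\qquad(0\le i,k<m).\tag{2.7}$$
We show that this is impossible when $\varepsilon$ is small in terms of $n$ and $\gamma$.

**Step 1.** *A partition.* A block is a nonempty set $J=\{p,\dots,q-1\}\subset\{0,\dots,m-1\}$, and its size is $|J|=t_q-t_p$. Call $J$ *steep* if $\ell_k(x_i)>\gamma|J|$ for some $i,k\in J$. By (2.7), the full block is not steep.

In a block that is not steep, $cw_k=\ell_k(x_k)\le\gamma|J|$, so every $w_k\le|J|/4$. Such a block can therefore be cut into two blocks of size at least $|J|/3$. Choose one such cut, and carry it out unless one of the two parts is steep. Starting from the full block and repeating, we reach a partition into blocks $J$ that are not steep, each containing indices $i,k$ with
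$$\ell_k(x_i)>\gamma|J|/3.\tag{2.8}$$

**Step 2.** *The vectors $\nu_l$ of each block span a large simplex.* Let $J$ belong to the partition. Suppose that a unit vector $v$ satisfies $|\langle\nu_l,v\rangle|\le\gamma$ for all $l\in J$. Project $x_p,\dots,x_q$ and these $\nu_l$ onto $v^\perp$. Each $\ell_l(x_j)$ changes by at most $\gamma|t_j-t_l|$, so the projected data satisfy (2.6) with constant $2\gamma=\varepsilon(n-1,c)$. By induction, some projected value with both indices in $J$ exceeds $2\gamma|J|$. Then $J$ is steep, a contradiction.

We can thus choose $l_1,\dots,l_n\in J$ successively so that each $\nu_{l_j}$ has distance greater than $\gamma$ from the span of the preceding ones. The simplex $\Sigma=\mathrm{conv}\{0,\nu_{l_1},\dots,\nu_{l_n}\}$ has volume at least $\gamma^n/n!$.

**Step 3.** *Integration.* For $0\le p\le m$ and $\theta\in\mathbf R^n$ put
$$h_p(\theta)=\max\Big\{\max_{p\le j\le m}\big(\langle\theta,x_j\rangle-\varepsilon t_j\big),\ \max_{0\le j<m}\langle\theta,x_j\rangle-2\varepsilon\Big\}.$$
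Then $h_0\ge h_1\ge\dots\ge h_m\ge h_0-2\varepsilon$.

Fix a block $J=\{p,\dots,q-1\}$ of the partition, with $i,k$ as in (2.8). The function
$$g(\theta)=\langle\theta,x_i\rangle-\varepsilon t_i-h_q(\theta)$$
is concave and satisfies $g\le h_p-h_q$ and $g(0)\ge0$. For $l\in J$, (2.6) and (2.7) give $h_q(\nu_l)\le\langle\nu_l,x_l\rangle-cw_l-\varepsilon t_l$. Hence $g(\nu_l)\ge\ell_l(x_i)-\varepsilon|J|$. It follows that $g(\nu_k)\ge\gamma|J|/6$ and that $g\ge-2|J|$ on $\Sigma$.

Put $s=\gamma/30$. By concavity, $g\ge\gamma|J|/12$ on the set $(1-s)\nu_k+s\Sigma$, which lies in the unit ball $\mathbf B$. Since $h_p-h_q\ge0$ everywhere,
$$\int_{\mathbf B}(h_p-h_q)\,d\theta\ge\frac{\gamma}{12\,n!}\Big(\frac{\gamma^2}{30}\Big)^n|J|.$$
Summing over the partition gives $2\varepsilon\,\mathrm{vol}(\mathbf B)\ge\gamma(\gamma^2/30)^n/(12\,n!)$, which fails for small $\varepsilon$. $\square$

**Lemma 2.5.** *Let $x_0,\dots,x_m\in\mathbf R^n$, $w_k\ge\|x_{k+1}-x_k\|$, $\|\nu_k\|\le1$ and $c\in(0,1]$. If $\langle\nu_k,x_k-x_j\rangle\ge cw_k$ for all $k<j\le m$, then*
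$$\sum_{k<m}w_k\le\mathrm{diam}\{x_0,\dots,x_m\}/\varepsilon(n,c).$$

*Proof.* If $w_k=0$, then $x_k=x_{k+1}$ and the index $k$ can be deleted. So we may assume that all $w_k>0$. Lemma 2.4 applies because $\ell_k(x_j)\le0$ for $j>k$. Its conclusion gives the claim, since $\ell_k(x_i)\le\langle\nu_k,x_i-x_{k+1}\rangle$ is at most the diameter. $\square$

The last lemma follows by applying Xu's lemma [22] to $(a_k-t)_+$, where $t=\max\{0,\limsup t_k\}$.

**Lemma 2.6.** *Let $a_k\ge0$ and $a_{k+1}\le(1-s_k)a_k+s_kt_k$ for large $k$, where $s_k\in[0,1]$ and $\sum_ks_k=\infty$. Then $\limsup a_k\le\max\{0,\limsup t_k\}$.*

## 3. Maximal regularity criteria

In Lemmas 3.1–3.4, $T:\mathbf R^n\to\mathbf R^n$ is nonexpansive, has a fixed point, and has bounded turning with constant $K$. We first use implicit Mann steps to separate each point from its entire forward orbit.

**Lemma 3.1.** *Put $c_0=K^{-1}(1+2K)^{-n-1}$. For every $x$ there is a vector $\nu$ with $\|\nu\|\le1$ and*
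$$\langle\nu,x-T^jx\rangle\ge c_0\|x-Tx\|\qquad\text{for all }j\ge1.$$

*Proof.* We may assume $x\ne Tx$. Put $u_j=x-T^jx$. Fix $t\ge1$, let $\lambda=2K^2t$, and define $z=(I+\lambda R)^{-1}x$ and $g=Rz$. Then $x-z=\lambda g$, and $g\neq0$ because $x\ne Tx$.

The inequality $\|T^{j+1}x-Tz\|\le\|T^jx-z\|$ reads
$$\|(\lambda+1)g-u_{j+1}\|^2\le\|\lambda g-u_j\|^2.$$
Let $1\le s\le t$. Expanding and summing over $0\le j<s$, we obtain
$$s(2\lambda+1)\|g\|^2+\|u_s\|^2\le2\lambda\langle g,u_s\rangle+2\sum_{j=1}^s\langle g,u_j\rangle.$$
By (1.2), the last term is at most $2sK\|g\|\|u_s\|\le\frac12\|u_s\|^2+s\lambda\|g\|^2$. Therefore
$$2\lambda\langle g,u_s\rangle\ge s\lambda\|g\|^2+\tfrac12\|u_s\|^2\ge\sqrt{2s\lambda}\,\|g\|\|u_s\|.$$
The unit vector $g_t=g/\|g\|$ thus satisfies
$$\langle g_t,u_s\rangle\ge0\quad(1\le s\le t),\qquad\langle g_t,u_t\rangle\ge\|u_t\|/(2K).\tag{3.1}$$

Let $v\in\mathrm{conv}\{u_j:j\ge1\}$. By Carathéodory's theorem, $v$ is a convex combination $\sum_{i=1}^q\pi_iu_{t_i}$ with $t_1<\dots<t_q$ and $q\le n+1$. Let $v_i$ be the $i$th partial sum. Pairing $v_i$ with $g_{t_i}$ and using (3.1) gives $\pi_i\|u_{t_i}\|\le2K\|v_i\|$. Hence $\|v_{i-1}\|\le(1+2K)\|v_i\|$, and
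$$K^{-1}\|u_1\|\le\sum_i\pi_i\|u_{t_i}\|\le2K\sum_i(1+2K)^{q-i}\|v\|\le(1+2K)^{n+1}\|v\|.$$
So the point $v_*$ of least norm in the closed convex hull of $\{u_j:j\ge1\}$ satisfies $\|v_*\|\ge c_0\|u_1\|$. Take $\nu=v_*/\|v_*\|$. $\square$

The next inequality is Caristi's [10]. What matters here is that $V$ is Lipschitz.

**Lemma 3.2.** *There are $L=L(n,K)\ge1$ and an $L$-Lipschitz function $V:\mathbf R^n\to[0,\infty)$, vanishing on $\mathrm{Fix}(T)$, such that*
$$\|x-Tx\|\le V(x)-V(Tx)\qquad\text{for all }x.\tag{3.2}$$
*Consequently, every sequence satisfies*
$$\sum_{l\le k<m}\rho_k\le L\big(\|x_l-x_m\|+E(l,m)\big).\tag{3.3}$$

*Proof.* Take any $x_0,\dots,x_m$, and let $\nu_k$ be the vector of Lemma 3.1 at $x_k$. By (2.1),
$$\langle\nu_k,x_k-x_j\rangle\ge c_0\rho_k-E(k,j)\qquad(j>k).$$
We absorb the errors into an extra coordinate. In $\mathbf R^{n+1}$ put
$$X_k=(x_k,-2E(0,k)),\qquad N_k=\tfrac12(\nu_k,1),\qquad w_k=\rho_k+3e_k.$$
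Then $\|X_{k+1}-X_k\|\le w_k$ and $\|N_k\|\le1$. For $j>k$,
$$\langle N_k,X_k-X_j\rangle\ge\tfrac12\big(c_0\rho_k+E(k,j)\big)\ge\tfrac{c_0}6w_k.$$
By (2.2) with $y=P_{\mathrm{Fix}(T)}x_0$, the diameter of $\{X_k\}$ is at most $2d(x_0)+4E(0,m)$. Lemma 2.5 gives
$$\sum_{k<m}\rho_k\le L\big(d(x_0)+E(0,m)\big),\qquad L=4/\varepsilon(n+1,c_0/6).\tag{3.4}$$

Now define
$$V(x)=\sup\Big\{\sum_{k<m}\rho_k-LE(0,m)-L\|x-x_0\|\ :\ m\ge0,\ x_0,\dots,x_m\in\mathbf R^n\Big\}.$$
The choice $m=0$, $x_0=x$ and (3.4) show that $0\le V(x)\le L\,d(x)$. As a finite supremum of $L$-Lipschitz functions, $V$ is $L$-Lipschitz. The value of the sequence $(x,x_0,\dots,x_m)$ at $x$ equals $\|x-Tx\|$ plus the value of $(x_0,\dots,x_m)$ at $Tx$. This proves (3.2).

Finally, (3.2) gives $\rho_k\le V(x_k)-V(x_{k+1})+Le_k$, and summing yields (3.3). $\square$

**Lemma 3.3.** *There is $C_1=C_1(n,L)\ge1$ such that $\rho_m\le C_1(\rho_0+e_m^*)$ for every sequence and every $m$.*

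*Proof.* Let $m\ge1$ and $\tau=\rho_0+e_m^*$. If $\tau=0$, then $\rho_m=0$ by (2.1). Assume $\tau>0$, put $Q=16L$, and suppose that $\rho_m>Q^M\tau$ for an integer $M\ge1$. It suffices to bound $M$ in terms of $n$ and $L$.

For $1\le i\le M$, let $l_i$ be the last index below $m$ with $\rho_{l_i}\le Q^i\tau$. Then $l_1\le\dots\le l_M$. Put
$$h_i=m-l_i,\qquad y_i=x_{l_i}-x_m,\qquad d_i=\|y_i\|.$$
We have $E(l_i,m)\le h_i\tau$, and $\rho_k>Q^i\tau$ for $l_i<k\le m$. By (2.1), also $\rho_{l_i}\ge Q^i\tau-2h_i\tau$. Hence (3.3) gives
$$h_i(Q^i-2)\tau\le\sum_{l_i\le k<m}\rho_k\le L(d_i+h_i\tau).$$
Since $Q^i-2-L\ge Q^i/2$, it follows that
$$h_iQ^i\tau\le2Ld_i.\tag{3.5}$$
In particular, $d_i>0$ and $h_i\tau\le d_i/8$.

Let $i<j$. By (3.3),
$$d_j\le\sum_{l_i\le k<m}(\rho_k+e_k)\le Ld_i+(L+1)h_i\tau\le2Ld_i.\tag{3.6}$$
Next apply (2.2) from time $l_j$ to time $m$, with $y=x_{l_i}$. Together with (3.5), this gives
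$$d_i\le\|y_i-y_j\|+h_j(Q^i+1)\tau\le\|y_i-y_j\|+d_j/4.$$
Suppose that the unit vectors $y_i/d_i$ and $y_j/d_j$ are within $1/4$ of each other. Then $\|y_i-y_j\|\le|d_i-d_j|+d_j/4$, so $d_i\le|d_i-d_j|+d_j/2$. This rules out $d_j\le d_i$ and then forces $d_j\ge\frac43d_i$.

In view of (3.6), a set of diameter at most $1/4$ contains $y_i/d_i$ for at most $1+\log_{4/3}(2L)$ indices $i$. The unit sphere can be covered by $17^n$ such sets. Thus $M\le17^n(1+\log_{4/3}(2L))$. $\square$

**Lemma 3.4.** *Put $C_2=2(LC_1+2L+2)$. If $x_0\in\mathrm{Fix}(T)$, then for all $m\ge1$ and $\tau>0$,*
$$\sum_{k=1}^m(\rho_k/C_2-\tau)_+\le\sum_{k=0}^{m-1}(e_k-\tau)_+.\tag{3.7}$$

*Proof.* Let $G=\{k\le m:e_k^*\le2\tau\}$, so that $0\in G$. For $k\in G$, Lemma 3.3 gives $\rho_k\le2C_1\tau\le C_2\tau$. These indices contribute nothing to the left side.

The other indices form maximal runs $\{l+1,\dots,r\}$ with $l\in G$. Put $\phi(k)=E(0,k)-2\tau k$. Then $k\in G$ exactly when $\phi(k)=\min_{j\le k}\phi(j)$. The last minimizer of $\phi$ on $\{0,\dots,r\}$ belongs to $G$, so it is at most $l$. Hence $\phi(r)>\phi(l)$, that is,
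$$E(l,r)>2\tau(r-l).$$
It follows that $(r-l)\rho_l\le C_1E(l,r)$ and $E(l,r)\le2\sum_{l\le k<r}(e_k-\tau)$.

By (2.2), $\|x_l-x_r\|\le(r-l)\rho_l+E(l,r)$. Using (2.1) and (3.3), we get
$$\sum_{k=l+1}^r\rho_k\le\sum_{l\le k<r}\rho_k+2E(l,r)\le(LC_1+2L+2)E(l,r)\le C_2\sum_{l\le k<r}(e_k-\tau)_+.$$
Summing over the runs proves (3.7). $\square$

**Theorem 3.5.** *Let $T:\mathbf R^n\to\mathbf R^n$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. The following are equivalent.*

(i) *$T$ has bounded turning.*

(ii) *There is a Lipschitz function $V\ge0$, vanishing on $\mathrm{Fix}(T)$, that satisfies (3.2).*

(iii) *There is $C$ such that every sequence satisfies*
$$\rho_m\le C\Big(\frac{d(x_0)}{m+1}+e_m^*\Big)\qquad(m\ge0).\tag{3.8}$$

(iv) *$T$ has maximal $\ell^p$-regularity for every $p\in[1,\infty]$, with a constant independent of $p$.*

(v) *$T$ has maximal $\ell^p$-regularity for some $p\in[1,\infty]$.*

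*The constant in each statement can be chosen to depend only on $n$ and on the constant in any one of the others.*

*Proof.* Lemma 3.2 shows that (i) implies (ii). Conversely, if $V$ is $L$-Lipschitz and $s\le t$, then
$$\|x-T^sx\|\le\sum_{j<t}\|RT^jx\|\le V(x)-V(T^tx)\le L\|x-T^tx\|.$$

Assume (i). Insert $P_{\mathrm{Fix}(T)}x_0$ in front of a given sequence. The new sequence has initial residual $0$ and one additional error, equal to $d(x_0)$. Lemma 3.3 now gives (iii). In turn, (iii) gives maximal $\ell^\infty$-regularity, and hence (v).

Still assuming (i), integrate (3.7) against $p(p-1)\tau^{p-2}\,d\tau$ over $(0,\infty)$ when $1<p<\infty$, and let $\tau\to0$ when $p=1$. This gives maximal $\ell^p$-regularity with constant $C_2$. Together with the case $p=\infty$ it proves (iv), which clearly implies (v).

It remains to show that (v), with constant $C$, implies (i). Fix $x$, integers $1\le s<t$, and $\delta>\|x-T^tx\|$. Put $y_k=T^{k\bmod t}x$ and $\eta=2\delta/t$. Start from $x_0\in\mathrm{Fix}(T)$, and obtain $x_{k+1}$ by moving from $Tx_k$ towards $y_{k+1}$ through the distance $\min\{\eta,\|Tx_k-y_{k+1}\|\}$. Then $e_k\le\eta$.

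The distances $g_k=\|x_k-y_k\|$ satisfy
$$g_{k+1}\le(g_k-\eta)_+\ \text{ if }t\nmid k+1,\qquad g_{k+1}\le(g_k+\delta-\eta)_+\ \text{ if }t\mid k+1.$$
Hence $g_{(j+1)t}\le\max\{g_{jt}-\delta,\delta\}$, and so $g_k\le\delta$ for all large $k$. For large $j$ it follows that
$$\|x-T^sx\|\le\|x_{jt}-x_{jt+s}\|+2\delta\le\sum_{jt\le k<(j+1)t}\rho_k+4\delta.$$
On the other hand, (v) and Hölder's inequality give $\frac1m\sum_{k=1}^m\rho_k\le C\eta$ for all $m$. Averaging over $j$ yields $\|x-T^sx\|\le(2C+4)\delta$. Letting $\delta\downarrow\|x-T^tx\|$ proves (i) with $K=2C+4$. $\square$

**Theorem 3.6.** *Let $T$ be $a$-sectorial on a real Hilbert space of any dimension.*

(i) *$T$ has bounded turning with constant $15a$.*

(ii) *If $\mathrm{Fix}(T)\ne\emptyset$, then $T$ has maximal $\ell^2$-regularity with constant $22a$.*

*Proof.* (i) Fix $x$ and $t\ge2$. Put $x_j=T^jx$, $\delta=\|x_0-x_t\|$ and $D=\max_{1\le h<t}\|x_0-x_h\|$. For $0\le p<q<t$, write $v_{pq}=x_p-x_q$ and $\Delta_{pq}=\Delta_T(x_p,x_q)$. Note that $\|v_{pq}\|\le D$.

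Let $W$ be the sum of $\omega(\mathbf x,R\mathbf x)$ over all $\mathbf x=(x_i,x_j,x_k)$ with $0\le i<j<k<t$. In this sum $v_{pq}$ is paired with
$$\sum_{i<p}Rx_i-\sum_{p<j<q}Rx_j+\sum_{q<k<t}Rx_k=x_0-x_t-2v_{pq}+(Rx_p-Rx_q),$$
where we used $Rx_j=x_j-x_{j+1}$. By (2.4),
$$\langle v_{pq},Rx_p-Rx_q\rangle=\tfrac12\big(\Delta_{pq}+\|Rx_p-Rx_q\|^2\big)\le a\Delta_{pq},\qquad|W|\le a(t-2)\sum_{p<q}\Delta_{pq}.$$
Therefore
$$2\sum_{p<q}\|v_{pq}\|^2\le\tfrac12t^2D\delta+at\sum_{p<q}\Delta_{pq}.$$
Since $\|x_j-x_{j+t}\|\le\delta$ for all $j$, we have $\|x_t-x_{t+h}\|\ge\|x_0-x_h\|-2\delta$. Telescoping at each lag $h$ gives
$$\sum_{p<q}\Delta_{pq}\le\sum_{h=1}^{t-1}\big(\|x_0-x_h\|^2-\|x_t-x_{t+h}\|^2\big)\le4tD\delta.$$
Thus $\sum_{p<q}\|v_{pq}\|^2\le\frac94at^2D\delta$.

For a lower bound, choose $h$ attaining $D$ and put $p'=(p+h)\bmod t$. For $0\le p<t$,
$$\|x_p-x_{p'}\|\ge\|x_p-x_{p+h}\|-\delta\ge\|x_t-x_{t+h}\|-\delta\ge D-3\delta.$$
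Let $\bar x$ be the mean of $x_0,\dots,x_{t-1}$. As $p\mapsto p'$ is a permutation,
$$\sum_{p<q}\|v_{pq}\|^2=t\sum_p\|x_p-\bar x\|^2\ge\frac t4\sum_p\|x_p-x_{p'}\|^2\ge\frac{t^2}4(D-3\delta)_+^2.$$
Hence $(D-3\delta)_+^2\le9aD\delta$, which gives $D\le(9a+6)\delta\le15a\delta$.

(ii) Translate so that $x_0=0=T0$. Extend $x_0,\dots,x_m$ by $x_k=0$ for $k<0$. For $k\ge m$, obtain $x_{k+1}$ by moving from $Tx_k$ towards $0$ through the distance $\min\{\eta,\|Tx_k\|\}$. This reaches $0$ in finitely many steps and adds at most $\eta\|x_m\|$ to $\sum e_k^2$. Since $\eta>0$ is arbitrary, it suffices to treat finitely supported sequences $(x_k)_{k\in\mathbf Z}$.

Put $r_k=Rx_k$ and $f_k=x_{k+1}-Tx_k$, so that $x_{k+1}-x_k=f_k-r_k$. Write $\|r\|$ and $\|f\|$ for the norms in $\ell^2(\mathbf Z;H)$, and define
$$\psi(h)=\sum_k\langle r_k,x_{k-h}-x_{k+h}\rangle,\qquad\mu(h)=\sum_k\Delta_T(x_k,x_{k+h}),\qquad\Lambda=\sum_{j\ge0}2^{-j}\mu(2^j).$$
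Summing (2.4) over the triples $(x_{k-h},x_k,x_{k+h})$ gives
$$|2\psi(h)-\psi(2h)|\le a\big(2\mu(h)+\mu(2h)\big).$$
Take $h=2^j$, multiply by $2^{-j-1}$ and sum over $j$. As $\psi(h)=0$ for large $h$, we obtain $\psi(1)\le2a\Lambda$. On the other hand,
$$\psi(1)=\sum_k\langle r_k,r_{k-1}+r_k-f_{k-1}-f_k\rangle\ge2\|r\|^2-\tfrac a2\Lambda-2\|r\|\|f\|,$$
because $\sum_k\|r_k-r_{k-1}\|^2\le a\mu(1)\le a\Lambda$.

To bound $\Lambda$, substitute $Tx_k=x_{k+1}-f_k$ and shift the index. This gives
$$\mu(h)\le2\sum_k\langle x_{k+h+1}-x_{k+1},f_{k+h}-f_k\rangle.$$
For real $\vartheta$ and $s=|1-e^{\mathrm i\vartheta}|$,
$$\sum_{j\ge0}2^{-j}|1-e^{\mathrm i2^j\vartheta}|^2\le\sum_{j\ge0}2^{-j}\min\{4^js^2,4\}\le8s.$$
Plancherel's theorem and the Cauchy–Schwarz inequality now give $\Lambda\le16\|f-r\|\|f\|$. Combining the three estimates,
$$\|r\|^2\le21a\|r\|\|f\|+20a\|f\|^2,$$
and hence $\|r\|\le22a\|f\|$. $\square$

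**Corollary 3.7.** *Let $T$ be a composition of $N$ projections onto closed convex sets or proximal mappings of proper lower semicontinuous convex functions, and suppose that $\mathrm{Fix}(T)\neq\emptyset$. In $\mathbf R^n$, all statements of Theorem 3.5 hold with constants depending only on $n$ and $N$. In any Hilbert space, $T$ has maximal $\ell^2$-regularity with constant $44N$.*

*Proof.* Composing in pairs and using Lemma 2.3 shows that $T$ is $2N$-sectorial. Apply Theorems 3.5 and 3.6. $\square$

The factors in Corollary 3.7 need not have a common fixed point.

**Corollary 3.8.** *Let $f:\mathbf R^n\to\mathbf R$ be convex, with a minimizer and a $\kappa$-Lipschitz gradient. If $x_{k+1}=x_k-g_k/\kappa$ and $\|g_k-\nabla f(x_k)\|\le\delta$ for all $k$, then*
$$\|\nabla f(x_k)\|\le C(n)\Big(\frac{\kappa\,\mathrm{dist}(x_0,\operatorname{argmin}f)}{k+1}+\delta\Big)\qquad\text{for every }k.$$

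*Proof.* The gradient is $\kappa^{-1}$-inverse-strongly monotone [4], so $I-\nabla f/\kappa$ is $2$-sectorial by Lemma 2.3. Apply Theorem 3.6(i) and (3.8). $\square$

**Remark 3.9.** (a) The dependence on $n$ cannot be removed. The mapping $T=\mathrm{diag}(1-4^{-i})_{i=1}^n$ is proximal, and
$$\sum_{4^{i-1}\le k<4^i}4^{-i}(1-4^{-i})^k\ge\tfrac3{16}.$$
Starting from $x_0=0$, the single error vector $(1,\dots,1)$ gives $\sum_k\rho_k\ge3n/16$. Alternatively, let $m=4^n$, and let $x_{m-k}-Tx_{m-k-1}$ be the $i$th basis vector for $4^{i-1}\le k<4^i$ and zero for $k=0$. Then $\rho_m\ge3\sqrt n/16$. So the constants for $p=1$ and $p=\infty$ are at least $3\sqrt n/16$; compare [15]. The upper bounds produced by our proofs are much larger.

(b) Firm nonexpansiveness alone gives no uniform constant, even in the plane. On $\mathbf C=\mathbf R^2$ take $Tx=x/(1+\mathrm i\theta)$, $x_0=1$ and $x_{k+1}=Tx_k/|Tx_k|$. As $\theta\downarrow0$, the residuals are asymptotic to $\theta$ and the errors to $\theta^2/2$.

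## 4. Iterative algorithm and convergence criteria

The standing assumptions of this section are as follows.

(H1) $T:\mathbf R^n\to\mathbf R^n$ is nonexpansive, has bounded turning, and has a fixed point.

(H2) $F:\mathbf R^n\to\mathbf R^n$ is $\eta$-strongly monotone and $\kappa$-Lipschitz. We write $x^*$ for the unique point of $\mathrm{VI}(\mathrm{Fix}(T),F)$.

(H3) $\alpha_k>0$, $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, $0\le\sigma_k\to0$ and $0\le\epsilon_k=o(\alpha_k)$.

No relation between $\sigma_k$ and $\alpha_k$ is imposed.

**Algorithm 4.1.** Choose $x_0\in\mathbf R^n$. For $k=0,1,\dots$ perform the following steps.

Step 1. Find any $h_k$ with $\|h_k-Tx_k\|\le\sigma_k\|h_k-x_k\|+\epsilon_k$.

Step 2. Put $x_{k+1}=h_k-\alpha_kFh_k$.

**Theorem 4.2.** *Under (H1)–(H3), Algorithm 4.1 has the following properties.*

(a) *$x_k\to x^*$.*

(b) *If $\alpha_k=\alpha_0(k+1)^{-q}$ with $0<q<1$, then $\|x_k-Tx_k\|=O(\alpha_k)$.*

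(c) *If, in addition to the assumption in (b), $T$ is sectorial, then $\|x_{k+1}-x_k\|+\|h_k-Tx_k\|=o(\alpha_k)$.*

*Proof.* Take $V$ and $L$ from Lemma 3.2, and put
$$V_k=V(x_k),\qquad D_k=\|x_k-x^*\|,\qquad s_k=\|h_k-Tx_k\|,\qquad g=Fx^*.$$
For $0<\alpha\le\eta/\kappa^2$, the mapping $I-\alpha F$ has Lipschitz constant at most $\sqrt{1-\eta\alpha}\le1-\eta\alpha/2$. All inequalities below are for large $k$.

**Step 1.** *The sequence is bounded.* The stopping test gives $s_k\le2\sigma_k\rho_k+2\epsilon_k$. With $M_0=\|g\|+1$, it follows that
$$D_{k+1}\le(1-\eta\alpha_k/2)D_k+2\sigma_k\rho_k+M_0\alpha_k,\qquad e_k\le4\sigma_k\rho_k+\alpha_k(\kappa D_k+M_0).\tag{4.1}$$
By (3.2),
$$V_{k+1}\le V_k-\rho_k+Le_k\le V_k-\tfrac12\rho_k+L\alpha_k(\kappa D_k+M_0).\tag{4.2}$$
Put $W_k=D_k+\frac{\eta}{4L\kappa}V_k$. Since $V_k\le LD_k$ and $\eta\le\kappa$, we have $W_k\le2D_k$. When (4.1) and (4.2) are combined, the coefficient of $\rho_k$ is eventually negative. Hence
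$$W_{k+1}\le W_k-\tfrac\eta4\alpha_kD_k+O(\alpha_k)\le(1-\eta\alpha_k/8)W_k+O(\alpha_k).$$
Lemma 2.6 shows that $\{x_k\}$ is bounded.

**Step 2.** *Proof of (a).* By Step 1 and (4.1), $e_k\to0$, and therefore $e_k^*\to0$. Then (3.8) gives $\rho_k\to0$. All cluster points of $\{x_k\}$ are thus fixed points of $T$, so $\limsup\langle g,x^*-x_{k+1}\rangle\le0$. Consequently,
$$\begin{aligned}D_{k+1}^2&\le(1-\eta\alpha_k)(D_k+s_k)^2+2\alpha_k\langle g,x^*-x_{k+1}\rangle\\&\le(1-\eta\alpha_k)D_k^2+M_1\sigma_k\rho_k+\alpha_kb_k,\end{aligned}$$
where $M_1$ is a constant and $\limsup b_k\le0$.

Fix $\theta>0$ and put $U_k=D_k^2+\theta V_k$. Eventually $M_1\sigma_k\le\theta/2$, so (4.2) yields
$$U_{k+1}\le(1-\eta\alpha_k)U_k+\alpha_k(b_k+M_2\theta),$$
with $M_2$ independent of $\theta$. By Lemma 2.6, $\limsup D_k^2\le M_2\theta/\eta$. Let $\theta\to0$.

**Step 3.** *Proof of (b).* Since $\{\alpha_k\}$ decreases, for $0\le l<m$ we have
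$$\frac1{m-l}\sum_{l\le k<m}\alpha_k\le\frac1m\sum_{k<m}\alpha_k\le c_q\alpha_m,\qquad c_q=\frac2{1-q}.$$
Let $C$ be the constant in (3.8). By (4.1), there are $k_0$ and $M_3$ such that $e_k\le\rho_k/(2Cc_q)+M_3\alpha_k$ for $k\ge k_0$. Put $B_m=\max_{k_0\le k\le m}\rho_k/\alpha_k$, and apply (3.8) to the sequence starting at $x_{k_0}$. As $(m-k_0+1)^{-1}=O(\alpha_m)$, we get
$$\rho_m/\alpha_m\le M_4+B_m/2\qquad(m\ge k_0)$$
for a constant $M_4$. Since $B_m$ is nondecreasing, $B_m\le2M_4$. This proves (b), and it also shows that $s_k=o(\alpha_k)$.

**Step 4.** *Proof of (c).* The operator $F$ is $(\eta/\kappa^2)$-inverse-strongly monotone and $(\kappa/\eta)$-angle-bounded. By Lemma 2.3, the contractions $T_\alpha=(I-\alpha F)T$, for $0<\alpha\le\eta/\kappa^2$, are sectorial with a common constant. By Theorems 3.5 and 3.6, they satisfy (3.8) with a common constant. Their fixed points lie within $2\|g\|/\eta$ of $x^*$.

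For large $m$ put $l=m-\lceil m^{(1+q)/2}\rceil$. Then $(m-l)^{-1}=o(\alpha_m)$, and $\alpha_k/\alpha_m\to1$ uniformly for $l\le k\le m$. Uniformly in this range,
$$\|x_{k+1}-T_{\alpha_m}x_k\|\le s_k+|\alpha_k-\alpha_m|\,\|Fh_k\|=o(\alpha_m).$$
Applying (3.8) to $T_{\alpha_m}$ and the bounded sequence $x_l,\dots,x_m$ gives $\|x_m-T_{\alpha_m}x_m\|=o(\alpha_m)$. Since $\|x_{m+1}-T_{\alpha_m}x_m\|\le s_m$, statement (c) follows. $\square$

**Corollary 4.3.** *Consider Problem 1.1 in $\mathbf R^n$, with $A$ also angle-bounded (for example, the gradient of a convex function). Let $0<\lambda<2\beta$, and let $F$ and the parameters be as in (H2) and (H3). Take either*

(i) *$T=P_S(I-\lambda A)$, or*

(ii) *$T=P_S(I-\lambda A)J_N\cdots J_1$, where each $T_i$ is sectorial and $J_i$ is an implicit Mann step of $T_i$ with a fixed parameter.*

*Then Algorithm 4.1 converges to the unique point of $\mathrm{VI}(\Omega,F)$. If $\alpha_k=\alpha_0(k+1)^{-q}$ with $0<q<1$, then also $\|x_{k+1}-x_k\|=o(\alpha_k)$.*

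*Proof.* The set $S$ is nonempty, closed and convex, and $T$ is sectorial by Lemma 2.3. In case (i), $\mathrm{Fix}(T)=\Omega$ by the characterization of the projection.

In case (ii), every $z\in\Omega$ is fixed by each $J_i$ and by $P_S(I-\lambda A)$. If $x\in\mathrm{Fix}(T)$, then $\Delta_T(x,z)=0$. The additivity of $\Delta$ in (2.5) and the first inequality in (2.4) then show, successively, that $x$ is fixed by $J_1,\dots,J_N$ and by $P_S(I-\lambda A)$. So again $\mathrm{Fix}(T)=\Omega$.

Theorems 3.6(i) and 4.2 complete the proof. $\square$

**Remark 4.4.** Like the inner test in Algorithm 1.2, Step 1 of Algorithm 4.1 refers to the point being approximated. For an implicit Mann step $J$ of $T_i$ with parameter $\xi$, the error can be checked through
$$\|u-Jx\|\le\xi^{-1}\|u-\xi x-(1-\xi)T_iu\|.$$
For $P_S$, an estimate of the inner error must be supplied, as in [1, 11].

## References

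[1] P. N. Anh, J. K. Kim, L. D. Muu, *An extragradient algorithm for solving bilevel pseudomonotone variational inequalities*, J. Global Optim., **52** (2012), 627–639.

[2] C. Badea, D. Seifert, *Ritt operators and convergence in the method of alternating projections*, J. Approx. Theory, **205** (2016), 133–148.

[3] J.-B. Baillon, P. L. Combettes, R. Cominetti, *There is no variational characterization of the cycles in the method of periodic projections*, J. Funct. Anal., **262** (2012), 400–408.

[4] J.-B. Baillon, G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., **26** (1977), 137–150.

[5] P. Bénilan, H. Brezis, *Solutions faibles d'équations d'évolution dans les espaces de Hilbert*, Ann. Inst. Fourier, **22** (1972), 305–329.

[6] S. Blunck, *Maximal regularity of discrete and continuous time evolution equations*, Studia Math., **146** (2001), 157–176.

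[7] A. Böhm, A. Daniilidis, *Ubiquitous algorithms in convex optimization generate self-contracted sequences*, arXiv:2003.04201.

[8] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, (1973).

[9] H. Brezis, F. E. Browder, *Nonlinear integral equations and systems of Hammerstein type*, Adv. Math., **18** (1975), 115–147.

[10] J. Caristi, *Fixed point theorems for mappings satisfying inwardness conditions*, Trans. Amer. Math. Soc., **215** (1976), 241–251.

[11] L.-C. Ceng, Y.-C. Liou, C.-F. Wen, C.-H. Lo, *Hybrid implicit steepest-descent methods for triple hierarchical variational inequalities with hierarchical variational inequality constraints*, J. Nonlinear Sci. Appl., **10** (2017), doi:10.22436/jnsa.010.07.47.

[12] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal., **25** (2015), 1211–1239.

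[13] L. de Simon, *Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine*, Rend. Sem. Mat. Univ. Padova, **34** (1964), 205–223.

[14] H. Iiduka, *Iterative algorithm for solving triple-hierarchical constrained optimization problem*, J. Optim. Theory Appl., **148** (2011), 580–592.

[15] N. J. Kalton, P. Portal, *Remarks on $\ell_1$ and $\ell_\infty$-maximal regularity for power-bounded linear operators*, J. Aust. Math. Soc., **84** (2008), 345–365.

[16] B. K. Le, B. S. Mordukhovich, M. A. Théra, *Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions*, arXiv:2606.01536.

[17] J. Liang, J. Fadili, G. Peyré, *Convergence rates with inexact non-expansive operators*, Math. Program., **159** (2016), 403–434.

[18] P. Manselli, C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata, **38** (1991), 211–227.

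[19] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math., **17** (1966), 497–510.

[20] M. V. Solodov, B. F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal., **6** (1999), 59–70.

[21] E. Stepanov, Y. Teplitskaya, *Self-contracted curves have finite length*, J. London Math. Soc., **96** (2017), 455–481.

[22] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.

[23] H.-K. Xu, R. G. Ori, *An implicit iteration process for nonexpansive mappings*, Numer. Funct. Anal. Optim., **22** (2001), 767–773.

[24] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, Stud. Comput. Math., **8** (2001), 473–504.

[25] L.-C. Zeng, M.-M. Wong, J.-C. Yao, *Strong convergence of relaxed hybrid steepest-descent methods for triple hierarchical constrained optimization*, Fixed Point Theory Appl., **2012** (2012), 24 pages.
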